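\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\pos}{pos}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{\bfseries Low-Bandwidth Sparse Matrix Multiplication over Rings:\\
Below Exponent 3/2 at Every Polynomial Density\\ in the Supported Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ computers has to multiply two $n\times n$ matrices, and each computer may send one message and receive one message of $O(\log n)$ bits per round. The two factors and the set of requested outputs have at most $d$ entries in every row and column, at positions that are known beforehand (the \emph{supported} setting).

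Gupta, Hirvonen, Korhonen, Studen\'y, and Suomela solved this problem over fields in $O(d^{1.907})$ rounds. The best bound so far is $O(d^{3/2})$, due to Gupta, Suomela, and Vahidi, who asked whether the exponent $3/2$ can be reduced.

We show that over rings it can, at every polynomial density. For each fixed $\alpha>0$ there is a $\delta>0$ such that, whenever $d\ge n^{\alpha}$, the problem can be solved deterministically in $O(d^{3/2-\delta})$ rounds over any ring whose elements fit in a message. This covers Boolean matrices and triangle counting. The constant $\delta$ is very small and tends to zero with $\alpha$. The main step is an algorithm that can use polynomially fewer messages than there are elementary products $A_{ij}B_{jk}$, and that does not need the instance to contain any dense part.
\end{abstract}

\section{Introduction}

Known algorithms for very sparse matrix multiplication in the low-bandwidth model have two phases. The first phase finds dense parts of the instance and treats them in bulk. The second phase pays one message for each elementary product $A_{ij}B_{jk}$ that is left. With $d$ entries per row and column, the best known balance between the phases gives $O(d^{3/2})$ rounds~\cite{GSV26}. In this work we use cancellation to speed up the second phase. As a result, \emph{the exponent over rings is strictly below $3/2$ whenever $d$ is at least a fixed power of the matrix dimension}. We define the problem in Section~\ref{ssec:setting} and the model in Section~\ref{ssec:model}, and state the results in Section~\ref{ssec:results}.

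\subsection{Setting: uniformly sparse matrices over rings}\label{ssec:setting}

We use the formulation of Gupta et al.~\cite{GHKSS22}. Let $1\le d\le n$. An instance is described by three $n\times n$ zero--one matrices $\hat A$, $\hat B$, and $\hat X$, none of which has more than $d$ ones in a row or in a column. The inputs $A$ and $B$ vanish outside the positions marked by $\hat A$ and $\hat B$. The goal is to find
\[
  X_{ik}=\sum_j A_{ij}B_{jk}\qquad\text{for all $(i,k)$ with $\hat X_{ik}=1$.}
\]
This is \emph{uniformly sparse matrix multiplication}. The entries come from a ring $R$ with identity, which may be noncommutative and may have any characteristic.

\paragraph{Application: integers, Boolean matrices, and triangles.}
Integer matrices with entries of absolute value $n^{O(1)}$ can be multiplied in $\Z/M\Z$ for a suitable $M=n^{O(1)}$. For a Boolean product we can count the witnesses of each entry modulo $d+1$. Taking all matrices to be adjacency matrices, we can count the triangles on every edge of an unknown subgraph of a known graph of maximum degree $d$. Our results therefore apply to all three tasks.

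\subsection{Supported low-bandwidth model}\label{ssec:model}

There are $n$ computers, and any two of them can communicate. Computer $i$ starts with the $i$th rows of $A$ and $B$, and it must end with the requested entries in the $i$th row of $X$. In a synchronous round, a computer sends at most one message and receives at most one message. A message has $O(\log n)$ bits, and as in \cite{GHKSS22} we assume throughout that it can hold an element of $R$. Only rounds are counted; local computation is free.

The model is \emph{supported}: the matrices $\hat A,\hat B,\hat X$, called the \emph{support}, are public. Anything that depends only on them can be prepared at no cost.

\subsection{Contributions and prior work}\label{ssec:results}

Table~\ref{tab:prior} lists the bounds in terms of $d$. The first subquadratic algorithm was given in \cite{GHKSS22}, and its second phase was improved in \cite{GKSSV25}. Gupta, Suomela, and Vahidi~\cite{GSV26} then reached $O(d^{3/2})$ rounds over every semiring. There are also bounds that depend on $n$, namely $O(dn^{1/3})$ over semirings~\cite{CDKL21} and $O(n^{10/9+\eps})$ over fields~\cite{CKKLPS19,OpenAI26}; see \cite{GSV26} for a summary. Neither is better than $O(d^{3/2})$ when $d\le n^{2/3}$.

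\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Fields & Semirings & Range\\
\midrule
trivial & $O(d^2)$ & $O(d^2)$ & all $d$\\
\cite{GHKSS22} & $O(d^{1.907})$ & $O(d^{1.927})$ & all $d$\\
\cite{GKSSV25} & $O(d^{1.832})$ & $O(d^{1.867})$ & all $d$\\
\cite{GSV26} & $O(d^{3/2})$ & $O(d^{3/2})$ & all $d$\\
Theorem~\ref{thm:main} & $O(d^{3/2-\delta(\alpha)})$, also over rings & --- & $d\ge n^{\alpha}$, any fixed $\alpha>0$\\
\bottomrule
\end{tabular}
\caption{Rounds for uniformly sparse matrix multiplication in the supported model.}\label{tab:prior}
\end{table}

It is asked in \cite{GSV26} whether the exponent $3/2$ can be reduced in the supported model, in particular for $d<n^{2/3}$. Over rings, we answer this for every polynomial relation between $d$ and $n$.

\begin{theorem}\label{thm:main}
For every fixed $0<\alpha\le 1$ there is a $\delta>0$ such that, for all $d\ge n^{\alpha}$, uniformly sparse matrix multiplication over any ring can be solved deterministically in $O(d^{3/2-\delta})$ rounds in the supported low-bandwidth model. One can take $\delta=(\alpha/2)^{O(1/\alpha)}$.
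\end{theorem}

This is a polynomial improvement on all of the bounds above throughout the range $n^{\alpha}\le d\le n^{2/3}$. The theorem does not cover $d=n^{o(1)}$ or general semirings such as $(\min,+)$. Moreover, $\delta$ is tiny and the hidden constant, which depends only on $\alpha$, is huge. The result shows that $3/2$ is not the true exponent in this range, but it does not give a practical algorithm.

A \emph{triangle} is a triple $(i,j,k)$ with $\hat A_{ij}=\hat B_{jk}=\hat X_{ik}=1$, that is, an elementary product that may contribute to a requested entry. An instance with $\kappa n$ triangles can be solved in $O(d+\kappa)$ rounds \cite[Lemma~3.1]{GKSSV25}, which amounts to a constant number of messages per triangle. Our improvement comes from going below this cost.

\begin{theorem}\label{thm:few}
For every fixed $0<\eps\le1$ there is a $\gamma>0$ such that any uniformly sparse instance with at most $\kappa n$ triangles, over any ring, can be solved deterministically in
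\[
  O(dn^{\eps}+\kappa n^{-\gamma})
\]
rounds in the supported low-bandwidth model. One can take $\gamma=(\eps/2)^{O(1/\eps)}$.
\end{theorem}

\paragraph{Origins of the techniques.}
The closest work in terms of technique is the sequential algorithm for selected entries of a thin matrix product, discovered by Anthropic and presented and extended by Alman and Vassilevska Williams~\cite{AV26}; see also \cite{KL26,Maj26,ANV26}. From it we take the idea of writing an inner product as a sum of products that are \emph{shared} among many outputs and a few products that are \emph{private} to one output. This terminology follows Karingula and Lovett~\cite{KL26}. Those works are aimed at dense factors and at much denser sets of outputs. We need an identity with an almost linear number of shared products, and a way to apply it to sparse rows and columns that overlap in unrelated places. We prove both here.

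Our identity uses characters indexed by lattice points on a sphere. This device comes from Behrend's construction~\cite{Beh46} and from matching vector codes~\cite{Yek08,Efr12,DGY11}, and a related use of Fourier averaging and convexity appears in \cite{OpenAI26}. The identity can be viewed as decoding a block of symbols with about one query per symbol, a goal studied in \cite{SJ20,BZ25}. Using a tail bound to show that few coefficients remain is in the spirit of Ambainis~\cite{Amb96}. Our treatment of the dense part is the rectangle step of \cite{GSV26}, run with smaller rectangles.

\subsection{Open questions}

\begin{enumerate}
\item Is there an absolute constant $\delta>0$ for which $O(d^{3/2-\delta})$ rounds suffice over fields for all $n$, or at least $d^{3/2-\delta}n^{o(1)}$ rounds?
\item Can $\delta$ in Theorem~\ref{thm:main} be made polynomial in $\alpha$?
\item Does some form of Theorem~\ref{thm:few} hold when the support is not public?
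\end{enumerate}

\section{Proof overview and key ideas}

We write $[n]=\{1,\dots,n\}$ and $\Z_p=\Z/p\Z$, where $p$ need not be prime. Logarithms are binary. Hidden constants may depend on the fixed parameters $\alpha$, $\eps$, and $\ell$, but not on the ring; hidden constants in exponents are absolute. We may assume that $n$ is sufficiently large, since for bounded $n$ the trivial algorithm takes $O(1)$ rounds.

\subsection{Edges and triangles}

An \emph{edge} is a pair $(i,k)$ with $\hat X_{ik}=1$. Its set of \emph{middle indices} is
\[
  J_{ik}=\{j:\hat A_{ij}=\hat B_{jk}=1\},
\]
so that the triangles on this edge are $(i,j,k)$ for $j\in J_{ik}$.

\begin{observation}\label{obs:count}
There are at most $nd$ edges, and $|J_{ik}|\le d$ for each of them.
\end{observation}

\subsection{Jobs and plans}

The following notion lets us deal with all routing and load balancing at once.

\begin{definition}
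A \emph{plan} is a sequence of stages, each of which is a set of \emph{jobs}. A job reads a list of ring elements, each of which is an input entry or was written in an earlier stage. It then writes a list of ring elements that is a function of what it has read. Which elements a job reads, and which function it applies, may depend on the support but not on the input values. The \emph{size} of a job is the total length of the two lists. The plan has \emph{load} $T$ if every job has size at most $T$ and the sizes of all jobs sum to at most $nT$.
\end{definition}

Note that an element may be read by any number of jobs.

\begin{lemma}\label{lem:plan}
Let $d\le T\le n^{O(1)}$. A plan with $O(1)$ stages and load $T$ can be executed in $O(T\log n)$ rounds, including the delivery of the requested entries that it writes.
\end{lemma}

\begin{proof}
An element has one destination for each time that it is read or has to be delivered as an output. There are at most $nT+nd\le 2nT$ destinations in all. Connect every element that has several destinations to them by a balanced binary tree. Each internal node of the tree is a new job that reads one element and writes two copies of it. The resulting plan has $O(\log n)$ stages and total size at most $7nT$, and each input entry or written element has at most one destination.

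Assign the jobs one at a time to a computer whose jobs so far have the least total size. Every computer gets total size $O(T)$. It also holds at most $2d$ inputs and expects at most $d$ outputs. Hence the messages needed for one stage, or for the final delivery, form a bipartite multigraph of senders and receivers with maximum degree $O(T)$. This graph is known in advance and has a proper edge coloring with $O(T)$ colors. We send one color class per round.
\end{proof}

\subsection{High-level idea}

Choose a threshold $t$ slightly above $\sqrt d$. Call an edge \emph{heavy} if $|J_{ik}|>t$, and \emph{light} otherwise.

\paragraph{Heavy edges lie in few rectangles.}
A small set of middle indices meets $J_{ik}$ for every heavy edge. This groups the heavy edges into small rectangles, inside which inputs are reused. In Section~\ref{sec:heavy} we handle them in $O(d^{5/3}t^{-1/3}\log^2 n)$ rounds, which is below $d^{3/2}$ for our choice of $t$.

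\paragraph{Light edges can share their work.}
The light edges carry up to $ndt$ triangles, so one message per triangle is now too expensive. We replace the rows of $A$ and the columns of $B$ by slightly more than $n$ encoded vectors. Each requested entry becomes a sum of terms $M(\xi,\eta)$, where $\xi$ and $\eta$ are encoded vectors and $M$ is a bilinear map determined by the support.

For almost all terms, the pair $(\xi,\eta)$ comes from a fixed list of almost linear length. We can afford to bring each pair on the list to a single computer. After that such a term costs $O(1)$ messages, however complicated $M$ is. The remaining terms are evaluated directly, and they account for a polynomially small fraction of the original cost.

Section~\ref{sec:identity} gives the underlying identity, Section~\ref{sec:power} makes its encoding cheap, and Section~\ref{sec:few} applies it to triangles.

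\section{Sharing inner products}\label{sec:identity}

Our main tool is an identity for the $N^2$ inner products between two lists of $N$ short vectors. For an integer $p\ge2$, let $\zeta$ be a primitive complex $p$th root of unity. All linear forms in this section and the next have coefficients in $\Z[\zeta]$. We allow two consecutive values of $p$, which will later let us avoid division.

\begin{lemma}\label{lem:identity}
For every $0<\eps\le1$ there are an integer $p_0\ge2$ and a constant $\gamma_0=(\eps/2)^{O(1/\eps)}$ such that the following holds for $p\in\{p_0,p_0+1\}$ and all sufficiently large $N$. There are a power $Q$ of $p$, an integer $D$, and a set $\Omega$ with
\[
  Q\le N^{\eps},\qquad (1-N^{-\gamma_0})Q\le D\le Q,\qquad |\Omega|\le N^{1+\eps},
\]
and linear forms $\phi_\omega(x)$, $\psi_\omega(y)$ for $\omega\in\Omega$, in variables $x_{u,s}$, $y_{v,s}$ with $u,v\in[N]$ and $s\in[D]$, with this property. For all $u,v\in[N]$ there are a set $\Omega_{uv}\subseteq\Omega$ of size $Q$ and linear forms $f^{uv}_c(x)$, $g^{uv}_c(y)$ such that
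\begin{equation}\label{eq:identity}
  Q\sum_{s=1}^{D}x_{u,s}y_{v,s}
  =\sum_{\omega\in\Omega_{uv}}\phi_\omega(x)\psi_\omega(y)
  +\sum_{c=1}^{Q-D}f^{uv}_c(x)g^{uv}_c(y).
\end{equation}
\end{lemma}

Here is the idea. The set $\Omega_{uv}$ will be a copy of an abelian group of order $Q$, so the restriction of $\omega\mapsto\phi_\omega(x)$ to it has $Q$ Fourier coefficients. Nearly all frequencies are \emph{typical}, which mainly means that certain sums of their coordinates are close to their means. We use the typical frequencies as the indices $s$, and arrange that $x_{u,s}$ appears at frequency $s$. A variable $x_{w,s}$ with $w\ne u$ appears at a shifted frequency, and the shift lowers one of these sums by so much that the frequency is no longer typical. All interference is thus confined to the few atypical frequencies. The same holds for $y$, and \eqref{eq:identity} is then Parseval's identity.

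We use Hoeffding's inequality~\cite{Hoe63}: if $Y$ is a sum of $m$ independent random variables with values in $[0,b]$, then for $a>0$ each of the events $Y\ge\mathbb{E}Y+a$ and $Y\le\mathbb{E}Y-a$ has probability at most $\exp(-2a^2/(mb^2))$.

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $r\ge6$ be an integer that depends only on $\eps$; we fix it at the end. Put
\[
  W=r^2 2^r,\qquad p_0=8r^2W.
\]
Let $m$ be the smallest multiple of $r$ with $m(r^3-4r^2)\ge\log N$, and put $\Delta=m/r$. For large $N$,
\begin{equation}\label{eq:m}
  \frac{\log N}{r^3}\le m\le\frac{\log N}{r^3-5r^2}.
\end{equation}

\paragraph{An alphabet on a sphere.}
The squared Euclidean norm takes at most $r^24^r\le2^{3r}$ values on $\{0,\dots,2^r-1\}^{r^2}$. Hence this grid has a subset $\Lambda$ of vectors of equal norm with
$2^{r^3-3r}\le|\Lambda|\le2^{r^3}$. For distinct $a,a'\in\Lambda$, the integer $\ip{a}{a'-a}$ equals $-\|a'-a\|^2/2$, so it is at most $-1$.

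For $a\in\Lambda$, let $L_a$ be the $r\times r^2$ zero--one matrix whose row $b\in\{0,\dots,r-1\}$ lists the $b$th binary digits of the entries of $a$. For $\sigma\in\Z^r$, put $\val(\sigma)=\sum_{b=0}^{r-1}2^b\sigma_b$. Then $\val(L_a\xi)=\ip{a}{\xi}$ for every integer vector $\xi$, and so
\begin{equation}\label{eq:drop}
  \val\bigl(L_a(a'-a)\bigr)\le-1\qquad\text{for distinct }a,a'\in\Lambda.
\end{equation}
We also have
\begin{equation}\label{eq:shift}
  \|L_a(a'-a'')\|_\infty<W\qquad\text{for all }a,a',a''\in\Lambda.
\end{equation}

\paragraph{Names for the vectors.}
A Hamming ball of radius $3\Delta$ in $\Lambda^m$ has at most $2^m|\Lambda|^{3\Delta}\le2^{m(1+3r^2)}$ words. Greedy selection therefore gives at least
\[
  2^{m(r^3-3r-1-3r^2)}\ge2^{m(r^3-4r^2)}\ge N
\]
words, any two of which differ in at least $3\Delta$ coordinates. Identify $[N]$ with $N$ such words, and write $u=(u_1,\dots,u_m)$ with $u_h\in\Lambda$.

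\paragraph{Typical frequencies.}
Let $F=\{0,\dots,p-1\}^{2rm}$ and $Q=|F|=p^{2rm}$. We regard $s\in F$ as an integer vector $(s_1,\dots,s_m)$ with blocks $s_h=(s_h',s_h'')\in\Z^r\times\Z^r$. Define
\begin{gather*}
  \In(s)=\{h\in[m]:\text{all $2r$ entries of $s_h$ lie in }[W,p-W)\},\\
  \pi'(s)=\sum_{h=1}^m\val(s_h'),\qquad \pi''(s)=\sum_{h=1}^m\val(s_h'').
\end{gather*}
Let $\bar\pi$ be the common mean of $\pi'$ and $\pi''$ over $F$. Call $s$ \emph{typical} if
\[
  |\In(s)|\ge m-\Delta,\qquad |\pi'(s)-\bar\pi|<\Delta,\qquad |\pi''(s)-\bar\pi|<\Delta.
\]
Let $S\subseteq F$ be the set of typical vectors. Put $D=|S|$ and identify $[D]$ with $S$.

For a uniformly random $s\in F$ the blocks are independent. An index $h$ is outside $\In(s)$ with probability at most $2r\cdot2W/p\le1/(2r)$, so the expected number of such indices is at most $\Delta/2$. By Hoeffding's inequality, the first condition fails with probability at most $\exp(-m/(2r^2))$. The summands of $\pi'$ and $\pi''$ lie in $[0,p2^r]$, so each of the other two conditions fails with probability at most $2\exp(-2m/(rp2^r)^2)$. Put
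\[
  \gamma_0=\frac{1}{r^5(p_0+1)^24^r}.
\]
By \eqref{eq:m}, for large $N$ we get
\[
  1-\frac DQ\le5\exp\Bigl(-\frac{2m}{(rp2^r)^2}\Bigr)\le5N^{-2\gamma_0}\le N^{-\gamma_0}.
\]

\paragraph{The shared forms.}
Let $\Omega$ consist of all tuples $\omega=(\tau,z,\mu,\nu)$ with
\[
  \tau\in(\Z_p^{2r})^m,\qquad z\in(\Z_p^{r^2})^m,\qquad \mu,\nu\in\Z_p^m.
\]
Define
\begin{align*}
  \phi_\omega(x)&=\sum_{w\in[N]}\sum_{s\in S}
     \zeta^{\ip{s}{\tau}+\sum_{h\in\In(s)}(\ip{w_h}{z_h}-\mu_h)}\,x_{w,s},\\
  \psi_\omega(y)&=\sum_{w\in[N]}\sum_{s\in S}
     \zeta^{-\ip{s}{\tau}-\sum_{h\in\In(s)}(\ip{w_h}{z_h}-\nu_h)}\,y_{w,s}.
\end{align*}

\paragraph{One inner product.}
Fix $u,v\in[N]$. Let $L^{(h)}$ be the $2r\times r^2$ matrix with $L_{u_h}$ on top and $L_{v_h}$ below. For each $\tau\in(\Z_p^{2r})^m$, define $\omega(\tau)=(\tau,z,\mu,\nu)$ by
\[
  z_h=(L^{(h)})^{\mathsf T}\tau_h,\qquad \mu_h=\ip{u_h}{z_h},\qquad \nu_h=\ip{v_h}{z_h}\pmod p.
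\]
These $Q$ tuples form $\Omega_{uv}$. At $\omega(\tau)$ we have
\[
  \ip{w_h}{z_h}-\mu_h\equiv\ip{L^{(h)}(w_h-u_h)}{\tau_h}\pmod p.
\]
Hence the coefficient of $x_{w,s}$ in $\phi_{\omega(\tau)}$ is $\zeta^{\ip{s^w}{\tau}}$, where the integer vector $s^w$ does not depend on $\tau$ and has blocks
\[
  s^w_h=\begin{cases}
    s_h+L^{(h)}(w_h-u_h)&\text{if }h\in\In(s),\\
    s_h&\text{otherwise.}
  \end{cases}
\]
By \eqref{eq:shift} and the definition of $\In(s)$, we have $s^w\in F$ without any reduction modulo $p$.

If $w=u$, then $s^w=s$. If $w\ne u$, then $w_h\ne u_h$ for at least $3\Delta$ indices $h$, and since $s$ is typical, at least $2\Delta$ of them are in $\In(s)$. By \eqref{eq:drop},
\[
  \pi'(s^w)=\pi'(s)+\sum_{h\in\In(s)}\val\bigl(L_{u_h}(w_h-u_h)\bigr)
  \le\pi'(s)-2\Delta<\bar\pi-\Delta,
\]
so $s^w\notin S$. Collecting the variables by frequency, we obtain
\[
  \phi_{\omega(\tau)}(x)=\sum_{s\in F}\zeta^{\ip{s}{\tau}}\tilde f_s(x),
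  \qquad\text{where }\tilde f_s(x)=x_{u,s}\text{ for all }s\in S.
\]
Here the $\tilde f_s$ are linear forms with integer coefficients that do not depend on $\tau$.

For $\psi$ the shifts are $L^{(h)}(w_h-v_h)$. The lower half of such a shift is $L_{v_h}(w_h-v_h)$, so the same argument with $v$ and $\pi''$ in place of $u$ and $\pi'$ gives
\[
  \psi_{\omega(\tau)}(y)=\sum_{s\in F}\zeta^{-\ip{s}{\tau}}\tilde g_s(y),
  \qquad\text{where }\tilde g_s(y)=y_{v,s}\text{ for all }s\in S.
\]
For $s,\tilde s\in F$, the sum $\sum_\tau\zeta^{\ip{s-\tilde s}{\tau}}$ is $Q$ if $s=\tilde s$ and $0$ otherwise. Therefore
\[
  \sum_{\omega\in\Omega_{uv}}\phi_\omega(x)\psi_\omega(y)
  =Q\sum_{s\in S}x_{u,s}y_{v,s}+Q\sum_{s\in F\setminus S}\tilde f_s(x)\tilde g_s(y).
\]
This is \eqref{eq:identity}, where the pairs $(f^{uv}_c,g^{uv}_c)$ are the $Q-D$ pairs $(-Q\tilde f_s,\tilde g_s)$ with $s\in F\setminus S$.

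\paragraph{Choosing $r$.}
We have $\log p\le r+4\log r+4$. By \eqref{eq:m}, with absolute hidden constants,
\begin{align*}
  \log|\Omega|&=(r^2+2r+2)\,m\log p\le\Bigl(1+O\Bigl(\frac{\log r}{r}\Bigr)\Bigr)\log N,\\
  \log Q&=2rm\log p\le O\Bigl(\frac1r\Bigr)\log N.
\end{align*}
Thus some $r=O(\eps^{-1}\log(2/\eps))$ gives $|\Omega|\le N^{1+\eps}$ and $Q\le N^\eps$. For this choice, $\gamma_0=2^{-O(r)}=(\eps/2)^{O(1/\eps)}$.
\end{proof}

\section{Making the encoding cheap}\label{sec:power}

In Lemma~\ref{lem:identity}, every pair $(u,v)$ has its own private forms, and there are too many of them to prepare in advance. We therefore split each index in $[n]$ into $\ell$ digits and apply the lemma to each digit, in such a way that a term involves private forms for at most one digit.

\begin{lemma}\label{lem:power}
For every integer $\ell\ge2$ there are an integer $p_0\ge2$ and a constant $\gamma_0=\ell^{-O(\ell)}$ such that the following holds for $p\in\{p_0,p_0+1\}$, all sufficiently large $n$, and $N=\lceil n^{1/\ell}\rceil$. There are a power $q$ of $p$, an integer $1\le D\le N$, families $\Phi$ and $\Psi$ of $O(nN^2)$ linear forms in variables $x_{i,s}$ and $y_{k,s}$, respectively, where $i,k\in[n]$ and $s\in[D]$, and a set $\Gamma\subseteq\Phi\times\Psi$ of $O(nN)$ pairs, such that:
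\begin{enumerate}
\item[(a)] For all $i,k\in[n]$, the form $q\sum_{s}x_{i,s}y_{k,s}$ is a sum of at most $N$ \emph{shared} products $\phi(x)\psi(y)$ with $(\phi,\psi)\in\Gamma$, and $O(DN^{-\gamma_0})$ \emph{private} products $\phi(x)\psi(y)$ with $(\phi,\psi)\in\Phi\times\Psi$.
\item[(b)] All forms in $\Phi$ and $\Psi$ are computed by a circuit with $\ell$ layers and $O(nN^2)$ gates. Each gate is a $\Z[\zeta]$-linear combination of at most $N^2$ values of the preceding layer, where layer $0$ consists of the variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:identity} with $\eps=1/\ell$, and write $D_0$ for the vector length that it gives. Put $q=Q^\ell$ and $D=D_0^\ell$, so that $D\le q\le N$. Identify $[D]$ with $[D_0]^\ell$, and $[n]$ with a subset of $[N]^\ell$. Variables whose first index is outside this subset are set to zero at the end. Note that $N^\ell=O(n)$.

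Given $\ell$ linear forms in the variables of Lemma~\ref{lem:identity}, their tensor product is the form in the new variables whose coefficients are the products of their coefficients. Tensor products of bilinear forms are defined in the same way, and
$\bigotimes_h(\theta_h\theta_h')=(\bigotimes_h\theta_h)(\bigotimes_h\theta_h')$
for linear forms $\theta_h$ in $x$ and $\theta_h'$ in $y$.

Let $\Phi_0$ consist of all $\phi_\omega$ and all $Qx_{u,s}$, and let $\Phi_1$ consist of all $f^{uv}_c$. Then
\[
  |\Phi_0|\le2N^{1+1/\ell},\qquad |\Phi_1|\le N^{2+1/\ell}.
\]
Let $\Phi$ consist of the tensor products of $\ell$ forms in which at most one factor is taken from $\Phi_1$ and the others are taken from $\Phi_0$. We have
\[
  |\Phi|\le(\ell+1)\,N\,(2N^{1+1/\ell})^\ell=O(nN^2).
\]
Define $\Psi$ in the same way from the forms $\psi_\omega$, $y_{v,s}$, and $g^{uv}_c$. Let $\Gamma$ consist of the pairs $(\bigotimes_h\phi_{\omega_h},\bigotimes_h\psi_{\omega_h})$ for $\omega_1,\dots,\omega_\ell\in\Omega$. There are at most $N^{\ell+1}=O(nN)$ of them.

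For (a), write $i=(u_1,\dots,u_\ell)$ and $k=(v_1,\dots,v_\ell)$ with $u_h,v_h\in[N]$. Write \eqref{eq:identity} for the pair $(u_h,v_h)$ as $E_h=G_h+P_h$. The three forms are sums of $D_0$, $Q$, and $Q-D_0$ products, respectively. By telescoping,
\[
  q\sum_s x_{i,s}y_{k,s}=\bigotimes_{h=1}^\ell E_h
  =\bigotimes_{h=1}^\ell G_h
  +\sum_{h=1}^\ell G_1\otimes\dots\otimes G_{h-1}\otimes P_h\otimes E_{h+1}\otimes\dots\otimes E_\ell.
\]
The first term on the right expands into $q\le N$ products with pairs in $\Gamma$. The other terms expand into
\[
  \sum_{h=1}^\ell Q^{h-1}(Q-D_0)D_0^{\ell-h}=q-D
\]
products with pairs in $\Phi\times\Psi$. Since $D\ge(1-\ell N^{-\gamma_0})q$, we have $q-D\le2\ell DN^{-\gamma_0}$ for large $N$.

For (b), we apply one tensor factor at a time, as in Yates's algorithm~\cite{Yat37}. Layer $h$ contains all tensor products whose first $h$ factors are the first $h$ factors of a member of $\Phi$, and whose last $\ell-h$ factors are single variables $x_{u,s}$. There are $ND_0\le N^{1+1/\ell}$ single variables, so the bound on $|\Phi|$ also bounds the size of each layer. Expanding factor $h$ expresses a member of layer $h$ as a linear combination of at most $ND_0\le N^2$ members of layer $h-1$. Layer $\ell$ is $\Phi$. The family $\Psi$ is handled in the same way.
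\end{proof}

\section{Handling few triangles}\label{sec:few}

We now prove Theorem~\ref{thm:few}. Lemma~\ref{lem:power} concerns dense inner products, in which every pair $(i,k)$ uses the same $D$ coordinates. In our instance, each edge uses its own small part of a row of $A$ and of a column of $B$. We first remove this difference, and then count the communication.

By Observation~\ref{obs:count} we may assume that $0<\kappa\le d^2$. Put $\ell=\lceil6/\eps\rceil$, fix one of the two values of $p$, and take the objects of Lemma~\ref{lem:power}. We compute in
\[
  R'=R\otimes_{\Z}\Z[\zeta].
\]
The ring $\Z[\zeta]$ has a $\Z$-basis $1,\zeta,\zeta^2,\dots$ of size less than $p$. So an element of $R'$ is a list of $O(1)$ elements of $R$, and $R$ embeds in $R'$ as the coefficient of $1$. Scalars from $\Z[\zeta]$ commute with all of $R'$.

\subsection{From triangles to inner products}

Put $t=\lceil\kappa/d\rceil\le d$. For each edge $(i,k)$, split $J_{ik}$ into $\lceil|J_{ik}|/t\rceil$ parts of size at most $t$. Each part $J$ gives a \emph{request} $P=(i,k,J)$, whose value is
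\[
  X_P=\sum_{j\in J}A_{ij}B_{jk}.
\]
There are at most $nd+\kappa n/t\le2nd$ requests, and $X_{ik}$ is the sum of the values of the requests on $(i,k)$.

Number the marked positions in row $i$ of $\hat A$ by distinct numbers $\pos_i(j)\in[d]$, and those in column $k$ of $\hat B$ by distinct numbers $\pos'_k(j)\in[d]$. Let $V$ be the $\Z[\zeta]$-module of $D\times d$ arrays over $R'$. For $s\in[D]$, define $x_{i,s},y_{k,s}\in V$ by
\[
  x_{i,s}[s,\pos_i(j)]=A_{ij},\qquad y_{k,s}[s,\pos'_k(j)]=B_{jk}
\]
for all marked positions, with zeros elsewhere. Thus $x_{i,s}$ holds the whole $i$th row of $A$ in its own row $s$. These arrays do not depend on any request. All dependence on the request goes into a bilinear map, and that map needs only
\[
  \rho=\lceil t/D\rceil
\]
multiplications.

\begin{lemma}\label{lem:bundle}
For every request $P=(i,k,J)$ there are $\Z[\zeta]$-linear maps $\lambda_{P,b},\lambda'_{P,b}\colon V\to R'$ for $b\in[\rho]$, determined by the support, such that the map
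\[
  M_P(\xi,\eta)=\sum_{b=1}^{\rho}\lambda_{P,b}(\xi)\,\lambda'_{P,b}(\eta)
\]
satisfies $X_P=\sum_{s=1}^D M_P(x_{i,s},y_{k,s})$.
\end{lemma}

\begin{proof}
Place the elements of $J$ in distinct cells of a $\rho\times D$ table, and let $j(b,s)$ be the element in cell $(b,s)$, if there is one. Summing over the nonempty cells of row $b$, define
\[
  \lambda_{P,b}(\xi)=\sum_s\xi\bigl[s,\pos_i(j(b,s))\bigr],\qquad
  \lambda'_{P,b}(\eta)=\sum_s\eta\bigl[s,\pos'_k(j(b,s))\bigr].
\]
The arrays $x_{i,s}$ and $y_{k,s}$ vanish outside row $s$. Hence $\lambda_{P,b}(x_{i,s})\lambda'_{P,b}(y_{k,s})$ is $A_{ij}B_{jk}$ for $j=j(b,s)$, and it is zero if the cell is empty. Summing over $b$ and $s$ gives $X_P$.
\end{proof}

Substituting the arrays for the variables turns every $\phi\in\Phi$ and $\psi\in\Psi$ into arrays $\phi(x),\psi(y)\in V$. Lemma~\ref{lem:power}(a) says that each monomial $x_{i',s}y_{k',s'}$ has the same coefficient on both sides. The identity therefore stays true when multiplication is replaced by any $\Z[\zeta]$-bilinear map. The map $M_P$ is $\Z[\zeta]$-bilinear even when $R$ is noncommutative, so
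\begin{equation}\label{eq:request}
  qX_P=\sum_{\text{shared }(\phi,\psi)}M_P\bigl(\phi(x),\psi(y)\bigr)
  +\sum_{\text{private }(\phi,\psi)}\ \sum_{b=1}^{\rho}\lambda_{P,b}\bigl(\phi(x)\bigr)\,\lambda'_{P,b}\bigl(\psi(y)\bigr).
\end{equation}
The sums range over the products that Lemma~\ref{lem:power}(a) gives for $(i,k)$. The first sum has at most $N$ terms. The number of terms in the double sum is
\[
  O(DN^{-\gamma_0}\rho)=O(tN^{-\gamma_0}+N).
\]
Since $dt\le\kappa+d$, the number of terms of both kinds, over all requests, is
\begin{equation}\label{eq:terms}
  U=O(n\kappa N^{-\gamma_0}+ndN).
\end{equation}

\subsection{The plan}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
We evaluate \eqref{eq:request} for all requests with the following plan. Recall that an array in $V$ consists of $O(dD)=O(dN)$ elements of $R$.

\begin{enumerate}
\item \emph{Encoding.} Evaluate the circuit of Lemma~\ref{lem:power}(b) on the arrays, with one stage per layer and one job per gate. The jobs of the first layer read the required entries of $A$ and $B$ directly. Each job has size $O(dN^3)$, and the total size is $O(ndN^5)$.

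\item \emph{Shared terms.} For each $(\phi,\psi)\in\Gamma$, list the terms $M_P(\phi(x),\psi(y))$ that occur in the first sum of \eqref{eq:request} for some request. Split the list into groups of $dD$ terms and at most one smaller group. For each group, one job reads $\phi(x)$ and $\psi(y)$ and writes the values of its terms. Each job has size $O(dD)$, and there are at most $|\Gamma|+U/(dD)$ jobs. The total size is $O(ndN^2+U)$.

\item \emph{Private terms.} For each $\phi\in\Phi$, list the factors $\lambda_{P,b}(\phi(x))$ that occur in the double sum of \eqref{eq:request} for some request, and split the list in the same way. For each group, one job reads $\phi(x)$ and writes the values of its factors. Do the same for $\Psi$ and the factors $\lambda'_{P,b}(\psi(y))$. Each job has size $O(dD)$, and there are at most $|\Phi|+|\Psi|+2U/(dD)$ jobs. The total size is $O(ndN^3+U)$.

\item \emph{Requests.} For each request $P$, one job reads its shared terms and its private factors, and writes $qX_P\in R$ according to \eqref{eq:request}. Each job has size $O(N+t)=O(N+d)$, and the total size is $O(U+nd)$.
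\end{enumerate}

We run these steps for both $p=p_0$ and $p=p_0+1$, with the same requests. This gives $qX_P$ and $q'X_P$, where $q$ is a power of $p_0$ and $q'$ is a power of $p_0+1$. These numbers are coprime, so there are integers $a,a'$ with $aq+a'q'=1$. In a last stage, one job per edge $(i,k)$ reads these values for its at most $d$ requests and writes
\[
  X_{ik}=\sum_P\bigl(a\cdot qX_P+a'\cdot q'X_P\bigr).
\]
These jobs have size $O(d)$ and total size $O(nd)$.

The plan has $\ell+4=O(1)$ stages. By \eqref{eq:terms}, its load is $O(dN^5+\kappa N^{-\gamma_0})$, and Lemma~\ref{lem:plan} executes it in
\[
  O\bigl((dN^5+\kappa N^{-\gamma_0})\log n\bigr)
\]
rounds. As $N=\lceil n^{1/\ell}\rceil$ and $\ell\ge6/\eps$, we have $N^5\log n=O(n^\eps)$. We also have $N^{-\gamma_0}\log n=O(n^{-\gamma})$ for $\gamma=\gamma_0/(2\ell)=(\eps/2)^{O(1/\eps)}$.
\end{proof}

\section{Handling heavy edges}\label{sec:heavy}

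It remains to deal with edges that lie in many triangles. As in \cite{GSV26}, we cover them by rectangles and divide the middle indices of a rectangle among several computers. Rectangles of side $d$ are used there. To get below $d^{3/2}$ we use smaller ones.

\begin{lemma}\label{lem:heavy}
Let $\sqrt d\le t\le d$. The entries $X_{ik}$ of all edges with $|J_{ik}|>t$ can be computed in $O(d^{5/3}t^{-1/3}\log^2n)$ rounds.
\end{lemma}

\begin{proof}
Put
\[
  T=\lceil d^{5/3}t^{-1/3}\rceil,\qquad \sigma=\lceil d^{4/3}t^{-2/3}\rceil.
\]
The bounds on $t$ give $\sigma\le d\le T$ and $T=O(\sigma d)$.

Choose $\lceil3(n/t)\ln n\rceil$ indices of $[n]$ independently and uniformly at random. For a heavy edge, they all miss $J_{ik}$ with probability at most $n^{-3}$, and there are at most $n^2$ edges. Hence there exists a set of $O(n\log n/t)$ \emph{centers} that meets $J_{ik}$ for every heavy edge. We fix such a set in advance, using only the support.

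For each center $j$, split each of the sets $\{i:\hat A_{ij}=1\}$ and $\{k:\hat B_{jk}=1\}$ into at most $2d/\sigma$ groups of size at most $\sigma$. A group of rows and a group of columns of the same center form a \emph{rectangle}. Every heavy edge lies in a rectangle; assign it to one. Split the edges assigned to each rectangle into \emph{batches} of $T$ edges and at most one smaller batch. The number of batches is
\begin{equation}\label{eq:batches}
  O\Bigl(\frac{nd^2\log n}{t\sigma^2}+\frac{nd}{T}\Bigr).
\end{equation}

A batch involves at most $\sigma$ rows of $A$ and $\sigma$ columns of $B$. These contain at most $2\sigma d$ marked entries, and at most $2\sigma\le2T$ of them have any given middle index. Scan the middle indices in order, and close a part as soon as it accounts for at least $T$ of these entries. This partitions $[n]$ into at most $2\sigma d/T+1=O(\sigma d/T)$ parts, each with at most $3T$ entries.

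For each part $J$, one job of size at most $4T$ reads its entries and writes $\sum_{j\in J}A_{ij}B_{jk}$ for every edge $(i,k)$ of the batch. In a second stage, one job per edge adds up the partial sums; its size is $O(\sigma d/T)=O(d)$. All jobs of one batch together have size $O(\sigma d)$. By \eqref{eq:batches}, the total size of the plan is
\[
  O\Bigl(\frac{nd^3\log n}{t\sigma}+\frac{n\sigma d^2}{T}\Bigr)=O(nT\log n).
\]
The plan thus has load $O(T\log n)$, and Lemma~\ref{lem:plan} completes the proof.
\end{proof}

\section{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma$ be given by Theorem~\ref{thm:few} for $\eps=\alpha/4$. Decreasing it if necessary, assume that $\gamma\le1/2$. Choose the threshold
\[
  t=d^{1/2+3\gamma/4},
\]
which lies between $\sqrt d$ and $d$. By Lemma~\ref{lem:heavy}, the heavy edges take $O(d^{3/2-\gamma/4}\log^2n)$ rounds.

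Now remove the heavy edges from $\hat X$. The remaining instance is uniformly sparse and has at most $ndt$ triangles. Since $n^\alpha\le d\le n$, Theorem~\ref{thm:few} with $\kappa=dt$ solves it in
\[
  O(dn^{\alpha/4}+dtn^{-\gamma})=O(d^{5/4}+d^{3/2-\gamma/4})
\]
rounds. Finally, $\log n\le\alpha^{-1}\log d$. The two phases together therefore take $O(d^{3/2-\delta})$ rounds, where $\delta=\gamma/5=(\alpha/2)^{O(1/\alpha)}$.
\end{proof}

\end{document}
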